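# Termination of Conjunctive Linear Loops over Machine Integers Is Decidable for All Word Sizes at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination of single-path loops with an affine update and a conjunction of linear comparisons as guard is decidable over the reals, the rationals, and the integers. However, programs usually compute with $w$-bit integers that wrap around, and there these results do not apply. We show that termination of such loops over machine integers is decidable simultaneously for all word sizes. Here, all variables have the same width $w$, update and guard are evaluated modulo $2^w$, comparisons may be signed or unsigned, and the update matrix is arbitrary. The set of widths at which a loop terminates is ultimately periodic and computable. For triangular loops, termination at every width is coNP-complete. To obtain these results, we present a new non-termination technique for the modular calculus of Frohn and Fuhs and prove that it is complete. The problem becomes undecidable if the guard may contain disjunctions, or if the initial values may be constrained by equations. Finally, whether a triangular loop halts on a given input can be decided in polynomial time, although some triangular loop has no exact acceleration of size polynomial in $w$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

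## 1 Introduction

Frohn and Fuhs [1] introduced a calculus that proves non-termination of an integer loop by processing its guard one conjunct at a time. Their paper ends with the plan to extend the approach to loops on bitvectors. Such an extension matters because wrap-around changes termination in both directions. A growing counter eventually becomes negative, and a counter with step size two may skip its exit condition forever.

For mathematical integers, there is a complete theory behind such techniques: termination of linear loops with conjunctive guards is decidable [2–5]. For machine integers, existing analyses work with fixed word sizes [8–11]. Then the state space is finite, but it is exponential in the word size $w$, and an answer for one width says nothing about any other. To our knowledge, it was unknown whether one can decide that a linear loop terminates at *every* width.

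In this paper, we show that one can. We consider loops with affine updates and conjunctive guards in which all arithmetic is performed modulo $2^w$. Our contributions are the following:

- We present a non-termination technique that inspects a *window* of boundedly many consecutive bits of each comparison. It is complete, with a window size that does not depend on $w$ (Theorem 3).
- We show that the set of widths at which a loop terminates is ultimately periodic and computable. Termination at every width is in coNEXPTIME, and it is coNP-complete for triangular loops (Theorem 4).
- For triangular loops and for loops with a fixed number of variables, we decide halting on a given input in time polynomial in $w$ and the size of the loop (Theorem 2).
- We show that termination at every width becomes undecidable with disjunctive guards or with equations as preconditions, and that exact acceleration is intractable (Theorems 5–7).

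The main obstacle is that the set of non-terminating inputs is complicated. Even with two variables, it involves quadratic residues modulo $2^w$. We do not try to describe this set. Instead, we take a state $\vec x$ on a cycle of the loop and the state $\vec x'$ that is reached after a suitable number of iterations, and we pass to the *reflection* $2\vec x'-\vec x$. This state is again non-terminating, and now a finite automaton can verify that it is.

After the preliminaries in Section 2, Section 3 introduces the new technique. Section 4 studies closed forms, and Section 5 uses them to decide halting. We prove completeness in Section 6 and derive the decision procedure in Section 7. Section 8 contains the negative results. Related work is discussed in Section 9, and Section 10 concludes.

## 2 Preliminaries

A *loop* has the form

$$\textbf{while } \varphi \textbf{ do } \vec x\leftarrow A\vec x+\vec b \tag{$\mathcal T_{loop}$}$$

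where $A$ and $\vec b$ have integer entries and the guard $\varphi$ is a conjunction of *comparisons* $e\bowtie f$. Here, $e$ and $f$ are affine expressions with integer coefficients and ${\bowtie}\in\{=,\neq,<,\le,<_s,\le_s\}$. All coefficients are written in binary. The loop is *triangular* if $A$ is. A *parameter* is a variable whose update is $x\leftarrow x$.

We write $[z]_p$ for the residue of $z$ modulo $2^p$ in $\{0,\dots,2^p-1\}$. At *width* $w\ge1$, a *state* assigns a value in $\{0,\dots,2^w-1\}$ to each variable. The update and both sides of each comparison are evaluated modulo $2^w$. In guards, $<$ and $\le$ compare $[e]_w$ with $[f]_w$, whereas $<_s$ and $\le_s$ compare the representatives in $[-2^{w-1},2^{w-1})$.

**Definition 1 ((Non-)Termination).** A state is a *witness* of non-termination at width $w$ if $\varphi$ holds after $t$ applications of the update, for every $t\in\mathbb N$. The loop *terminates at width $w$* if there is no such witness.

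It suffices to consider the relation $\le$. A fresh parameter $\mu$ with the guard $2\mu=0\land\mu\ne0$ has the value $2^{w-1}$, and adding $\mu$ to both sides turns a signed comparison into an unsigned one. Moreover, $e=f$ is equivalent to $e-f\le0$, $e\neq f$ is equivalent to $1\le e-f$, and $e<f$ is equivalent to $e\le f\land e\ne f$. We also add a last variable whose value is $1$ in all states.

Thus, in the proofs of Sections 3–7 there are $d\ge2$ variables, the update is $\vec x\leftarrow A\vec x$, and the guard consists of $m\ge1$ comparisons $e\le f$ between linear forms. The characteristic polynomial $\chi$ of $A$ satisfies $\chi(1)=0$.

**Definition 2 (Index).** The *index* of a loop is the least $P\ge1$ with $A^{2P}\equiv A^P\pmod 4$. The loop is *normalized* if $P=1$.

**Lemma 1 (Chaining).** We have $P\le4^{d^2}$. If $\chi$ splits into linear factors modulo $2$, in particular if the loop is triangular, then $P<4d$. The loop with the guard $\bigwedge_{i<P}\varphi(A^i\vec x)$ and the update $\vec x\leftarrow A^P\vec x$ is normalized and has the same witnesses at every width.

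*Proof.* In a semigroup with $S$ elements, each element has an idempotent power with exponent at most $S$. This gives the first bound. For any integer matrix $B$ and $j\geq1$, the identity $B^4-B^2=(B^2-B)(B^2+B)$ yields

$$B^2\equiv B\pmod{2^j}\quad\Longrightarrow\quad B^4\equiv B^2\pmod{2^{j+1}}.\tag{1}$$

If $\chi$ splits modulo $2$, choose $k$ with $d\le2^k<2d$ and let $B=A^{2^k}$. Then $B^2-B\equiv(A^2-A)^{2^k}\equiv0\pmod2$, so $P\le2^{k+1}$ by (1). The last claim is immediate. ∎

*Büchi arithmetic* is the first-order theory of $(\mathbb N,0,1,+,\le,V_2)$, where $V_2(z)$ is the largest power of two that divides $z>0$. It can express existentially that $q$ is a power of two, and that two linear expressions are congruent modulo such a $q$. We use the following results.

- **(B1)** For each formula, one can compute a finite automaton that reads tuples of binary numbers in parallel and accepts exactly the models of the formula [13].
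- **(B2)** Satisfiability of existential formulas with binary coefficients is in NP [14]. This remains true if the function $z\mapsto2^z$ is added [15].

## 3 Non-Termination via Windows

Each step of the calculus from [1] produces a formula which ensures that one part of the guard holds forever. The conjunction of these formulas is a *certificate of non-termination* if it is satisfiable. This principle is independent of the domain of the variables. However, the techniques that [1] provides for the individual steps rely on monotonicity or on fixpoints.

**Example 1.** Consider the loop

$$\textbf{while } 1\le x\land 1\le y\textbf{ do }(x,y)\leftarrow(x+y,\;y+2).\tag{$\mathcal T_{sq}$}$$

Over $\mathbb Z$, its guard is an invariant. At width $w\ge2$, the guard is not an invariant, and there is no fixpoint. A witness must have an odd $y=2b+1$, and then the value of $x$ after $t$ iterations is $(t+b)^2+x-b^2$. So such a state is a witness iff $b^2-x$ is not a square modulo $2^w$.

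Some witnesses are much easier to verify. From $(1,1)$, the two lowest bits of $x$ alternate between $01$ and $10$, and the lowest bit of $y$ is always $1$. No other bits matter.

To generalize this argument, note that $e\le f$ holds at width $w$ iff

$$[e]_w+[f-e]_w+[-1-f]_w=2^w-1.\tag{2}$$

Hence, the three comparisons

$$e\le f,\qquad f-e\le f,\qquad -1-f\le-1-e$$

are equivalent. We call them the *variants* of $e\le f$. When the state $\vec x$ is fixed, we write $e(t)$ for $e(A^t\vec x)$.

**Definition 3 (Window).** Let $\vec x$ be a state at width $w$. A *window* for $e\le f$ at $\vec x$ is a pair $(v,p)$ with $0\le v\le p\le w$ such that for all $t\in\mathbb N$:

- **(W1)** $e(t)\equiv e(0)$ and $f(t)\equiv f(0)$ modulo $2^v$,
- **(W2)** $[e(t)]_p\le[f(t)]_p$, and
- **(W3)** if $p<w$, then $[e(t)]_w=[e(0)]_p$.

Its *size* is $p-v$. The state is *$K$-certified* if each comparison in the guard has a variant with a window of size at most $K$.

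So the bits below the window never change, the bits of $e$ above it are zero, and the bits of $f$ above it are ignored. The fixpoint technique of [1] corresponds to the window $(w,w)$.

**Theorem 1 (Non-Termination via Windows).** Every $K$-certified state is a witness. Given a loop and $K$, one can compute an existential formula $\psi_K(Q,\vec x)$ of Büchi arithmetic that holds iff $Q=2^w$ for some $w\geq1$ and $\vec x$ is a $K$-certified state at width $w$.

*Proof.* A window gives $[e(t)]_w=[e(t)]_p\le[f(t)]_p\le[f(t)]_w$ for all $t$. This proves the first claim.

Call an integer sequence a *$\chi$-sequence* if it satisfies the linear recurrence with characteristic polynomial $\chi$. The sequences $e(t)$ and $f(t)$ are $\chi$-sequences by the Cayley–Hamilton theorem. Constant sequences are $\chi$-sequences, too, as $\chi(1)=0$. Since $\chi$ is monic, a congruence between two $\chi$-sequences holds for all $t$ if it holds for all $t<d$.

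A *pattern* consists of a number $n\le K$, a relation ${\lhd}\in\{\le,<\}$, and numbers $g_t,h_t\in\{0,\dots,2^n-1\}$ for $t<d$. We extend $g$ and $h$ to $\chi$-sequences and call the pattern *valid* if $[g_t]_n\lhd[h_t]_n$ for all $t$. Validity is decidable, since these sequences are ultimately periodic modulo $2^n$.

For a variant $e\le f$ and a valid pattern, consider the statement that there are a power of two $q$ with $2^nq\le Q$ and numbers $r,r'<q$ such that

$$\begin{aligned}
&\textstyle\bigwedge_{t<d}\; e(t)\equiv r+qg_t\ \land\ f(t)\equiv r'+qh_t\pmod{2^nq},\\
&r\le r'\quad\text{if $\lhd$ is $\le$, and}\\
&2^nq=Q\ \lor\ \textstyle\bigwedge_{t<d}\;e(t)\equiv r+qg_0\pmod Q.
\end{aligned}\tag{3}$$

This is an existential formula of Büchi arithmetic. Assume that it holds with $Q=2^w$ and $q=2^v$, and let $p=v+n$. Its congruences extend to all $t$, so $[e(t)]_p=r+q[g_t]_n$ and $[f(t)]_p=r'+q[h_t]_n$. This yields (W1). Validity of the pattern and the second line yield (W2), and the third line yields (W3).

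Conversely, let $(v,p)$ be a window of size $n\le K$. Put $q=2^v$, $r=[e(0)]_v$, and $r'=[f(0)]_v$. For $t<d$, put $g_t=([e(t)]_p-r)/q$ and $h_t=([f(t)]_p-r')/q$. Let $\lhd$ be $\le$ if $r\le r'$, and $<$ otherwise. Then (3) holds, and the pattern is valid by (W2).

Thus, $\psi_K$ states that $Q\geq2$ is a power of two, that $\vec x$ is a state, and that for each comparison, (3) holds for one of the finitely many variants and valid patterns. ∎

For a fixed $K$, most of the difficulty remains, as witnesses need not be $K$-certified.

**Example 2.** For $i\ge1$ and $w>2i+1$, the state $(2\cdot4^i,1)$ is a witness for $\mathcal T_{sq}$, with $x(t)=t^2+2\cdot4^i$. The lowest bit of $x$ changes, and $x(0)$ is divisible by $2^{2i+1}$. So every window for a variant of $1\le x$ has size at least $2i+2$.

## 4 Closed Forms over the 2-Adic Integers

To find better witnesses, we interpolate runs by 2-adic power series, following Skolem's method (see [16]). Let $\mathbb Z_2$ be the ring of 2-adic integers and let $\nu$ be the 2-adic valuation, with $\nu(0)=\infty$. A vector over $\mathbb Z_2$ represents a state by reduction modulo $2^w$. From now on, let

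$$D:=2d\ge4.$$

### 4.1 Series and Discs

A *series* is a power series $u=\sum_i c_it^i$ over $\mathbb Z_2$ with $\nu(c_i)\to\infty$. It defines a function on $\mathbb Z_2$, and $[u(t)]_w$ depends only on $[t]_w$.

For $u\ne0$, the *content* of $u$ is $\operatorname{cont}(u):=\min_i\nu(c_i)$. The *Weierstrass degree* $\operatorname{wd}(u)$ is the largest $i$ where this minimum is attained. So it is the degree of the *reduction* of $u$, i.e., of the polynomial $2^{-\operatorname{cont}(u)}u \bmod 2$. For non-constant $u$, we define

$$\operatorname{var}(u):=\operatorname{cont}(u-u(0)),\qquad\operatorname{vd}(u):=\operatorname{wd}(u-u(0)).$$

For constant $u$, let $\operatorname{var}(u):=\infty$. Thus, the lowest $\operatorname{var}(u)$ bits of $u(t)$ do not depend on $t$.

The $i$-th coefficient of $u(t_0+t)$ is $c_i$ plus a $\mathbb Z_2$-linear combination of the $c_j$ with $j>i$. Hence, all four quantities are invariant under shifts by $t_0\in\mathbb Z_2$.

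A *disc* of *depth* $k$ is a set $B=t_0+2^k\mathbb Z_2$. It consists of two discs of depth $k+1$, its *halves*. We write $u_B(s):=u(t_0+2^ks)$, where the choice of $t_0$ is irrelevant for the quantities above. The disc is *critical* for $u$ if $u$ is non-constant and $\operatorname{vd}(u_B)\ge2$.

**Lemma 2 (Restriction to Discs).** Let $u\neq0$ be a series and let $B$ be a disc of depth $k$.

1. If $u$ is non-constant, then $\operatorname{var}(u)+k\le\operatorname{var}(u_B)\le\operatorname{var}(u)+k\cdot\operatorname{vd}(u)$ and $\operatorname{vd}(u_B)\le\operatorname{vd}(u)$.
2. For a half $B'$ of $B$, $\operatorname{wd}(u_{B'})$ is at most the multiplicity of the corresponding element of $\mathbb F_2$ as a root of the reduction of $u_B$. So the Weierstrass degrees on the two halves sum to at most $\operatorname{wd}(u_B)$.
3. If $\operatorname{vd}(u_B)=1$, then $u$ maps $B$ onto a disc of depth $\operatorname{var}(u_B)$, and it maps the uniform distribution on $B$ to the uniform distribution on that disc.
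4. If $\operatorname{wd}(u_B)\ge1$, then $\operatorname{wd}(u_B)=\operatorname{vd}(u_B)$ and $\nu(u(t))\ge\operatorname{var}(u_B)$ for all $t\in B$. If, in addition, $u$ has no zero in $B$, then $\operatorname{wd}(u_B)\geq2$.

*Proof.* 1. After a shift, passing to $u_B$ multiplies the $i$-th coefficient by $2^{ki}$. The coefficient with index $\operatorname{vd}(u)$ gets the valuation $\operatorname{var}(u)+k\cdot\operatorname{vd}(u)$, and all later ones get larger valuations. The lower bound is clear.

2\. We may assume $B=\mathbb Z_2$, $B'=2\mathbb Z_2$, and $\operatorname{cont}(u)=0$. If $0$ is a root of multiplicity $j\geq0$ of the reduction, then $\nu(c_j)=0$. So the $j$-th coefficient of $u(2s)$ has valuation $j$, and all later ones have larger valuations.

3\. The series $U=(u_B-u_B(0))/2^{\operatorname{var}(u_B)}$ has the form $cs+2g(s)$ with a unit $c$ and a series $g$. Hence, $\nu(U(s)-U(s'))=\nu(s-s')$. So $U$ permutes the residues modulo each power of two, which implies the claim.

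4\. The first part holds since the content of $u_B$ is attained at a positive index. If $\operatorname{wd}(u_B)=1$, then the image of $B$ contains $0$ by item 3. ∎

### 4.2 Closed Forms of Runs

**Definition 4 (Tame Series).** A series $u=\sum_ic_it^i$ is *tame* if it is constant or if $\nu(c_i)>\operatorname{var}(u)+i-D$ for all $i\ge1$.

In particular, non-constant tame series satisfy $\operatorname{vd}(u)<D$.

Let the loop be normalized. By (1), we have $A^{2^{k+1}}\equiv A^{2^k}\pmod{2^{k+2}}$ for all $k$. So the limit $E:=\lim_kA^{2^k}$ exists over $\mathbb Z_2$. It is idempotent, it commutes with $A$, it preserves the values of all parameters, and $E\equiv A\pmod4$.

**Lemma 3 (Closed Form).** Let the loop be normalized and let $\vec x$ be a state at width $w$.

1. For each integer linear form $\ell$, there is a tame series $u$ with $u(t)=\ell(A^tE\vec x)$ for all $t\in\mathbb N$.
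2. The state $\vec x$ is a witness iff $\varphi(A^t\vec x)$ holds for all $t<w$ and $E\vec x$ is a witness.

*Proof.* 1. We have $AE=E+4N$ for a matrix $N$ over $\mathbb Z_2$ with $NE=EN=N$. Hence, $A^tE=(I+4N)^tE$. With $a_i:=\ell(N^iE\vec x)$ and $b_i:=4^ia_i/i!$, we obtain

$$\ell(A^tE\vec x)=\sum_{i\ge0}b_i\cdot t(t-1)\cdots(t-i+1)=:u(t).\tag{4}$$

Let $\alpha:=\min_{1\le i\le d}\nu(a_i)$. By the Cayley–Hamilton theorem, $\nu(a_i)\ge\alpha$ for all $i\ge1$. If $\alpha=\infty$, then $u$ is constant. Otherwise, $\nu(i!)\le i-1$ gives $\nu(b_i)\ge\alpha+i+1$ for $i\geq1$, and we have $\min_{i\ge1}\nu(b_i)\le\alpha+D$.

The coefficient $c_i$ of $t^i$ in (4) is $b_i$ plus a convergent integer combination of the $b_j$ with $j>i$. Thus, $\nu(c_i)\ge\alpha+i+1$ for $i\ge1$, and $\operatorname{var}(u)=\min_{i\ge1}\nu(b_i)\le\alpha+D$. So $u$ is a tame series.

2\. Since $A(I-E)\equiv0\pmod4$, we have $A^t\vec x\equiv A^tE\vec x\pmod{2^w}$ for all $t\ge w$. By item 1, the sequence $A^tE\vec x$ is purely periodic modulo $2^w$. ∎

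**Lemma 4 (Few Critical Discs).** A tame series has at most $2D^2$ critical discs of each depth.

*Proof.* Let $u=\sum_i c_it^i$ be non-constant and let $h:=\lfloor\log_2D\rfloor$. For depths $k<h$, there are at most $D$ discs in total. So let $k\ge h$.

We first bound the Weierstrass degree of the derivative $u'$. For $i=\operatorname{vd}(u)<D$, we have $\nu(ic_i)\le\operatorname{var}(u)+h$. For $i\ge D+h$, tameness gives $\nu(ic_i)>\operatorname{var}(u)+h$. Hence, $\operatorname{wd}(u')\le2D$. By Lemma 2(2), at most $2D$ discs $C$ of depth $k-h$ satisfy $\operatorname{wd}((u')_C)\ge1$. Together, they contain at most $2D^2$ discs of depth $k$.

Now let $B=t_0+2^k\mathbb Z_2$ be critical, let $j:=\operatorname{vd}(u_B)$, and let $C:=t_0+2^{k-h}\mathbb Z_2$. Then $2\le j<D$. Writing $u(t_0+t)=\sum_i\gamma_it^i$, we have $\nu(\gamma_j)+kj\le\nu(\gamma_1)+k$. The constant term of $(u')_C$ is $\gamma_1$, and its coefficient of $s^{j-1}$ has the valuation

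$$\nu(j)+\nu(\gamma_j)+(k-h)(j-1)\le\nu(\gamma_1)+h-h(j-1)\le\nu(\gamma_1).$$

So $\operatorname{wd}((u')_C)\ge1$, i.e., $B$ is among the discs that were counted above. ∎

## 5 Deciding Halting

Let $\operatorname{mean}_B(u)$ be the mean of $[u(t)]_w$ for uniformly distributed $t\in B$. Assume that $B=t_0+2^k\mathbb Z_2$ is not critical for $u$, or that $\operatorname{var}(u_B)\ge w$. With $v:=\min\{\operatorname{var}(u_B),w\}$, Lemma 2(3) shows that $[u(t)]_w$ is uniformly distributed in a residue class modulo $2^v$. Thus,

$$\operatorname{mean}_B(u)=[u(t_0)]_v+\tfrac12(2^w-2^v).\tag{5}$$

Means suffice to decide whether a comparison ever fails, so we never need the joint distribution of its two sides.

**Theorem 2 (Deciding Halting).** Whether a given state is a witness at width $w$ can be decided in time polynomial in $w$, the size of the loop, and its index. In particular, the time is polynomial in $w$ and the size of the loop for triangular loops and for any fixed number of variables.

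*Proof.* By Lemma 1, we may assume that the loop is normalized. By Lemma 3, after simulating $w$ iterations it remains to decide, for each comparison, whether its closed forms satisfy $[e(t)]_w\le[f(t)]_w$ for all $t\in\mathbb Z_2$.

The number $[e]_w+[f-e]_w-[f]_w$ is $0$ if $[e]_w\le[f]_w$, and it is $2^w$ otherwise. So the comparison always holds iff

$$\operatorname{mean}_{\mathbb Z_2}(e)+\operatorname{mean}_{\mathbb Z_2}(f-e)=\operatorname{mean}_{\mathbb Z_2}(f).$$

Let $u$ be one of these three tame series. We compute $E$ modulo $2^{w+2}$ by $w$ squarings. Then (4) yields $u$ modulo $2^w$ as a polynomial of degree at most $w$.

Starting from $\mathbb Z_2$, we split each disc $B$ into its halves as long as $\operatorname{var}(u_B)<w$ and $B$ is critical. This condition can be read off from $u_B$ modulo $2^w$. No disc of depth $w$ is split, by Lemma 2(1). So at most $2D^2w$ discs are split, by Lemma 4. On each resulting disc, (5) applies, and $\operatorname{mean}_{\mathbb Z_2}(u)$ is the weighted sum of these means. ∎

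## 6 Completeness of Non-Termination via Windows

### 6.1 Comparisons That Hold Forever

We first show that a comparison can hold forever in only two ways. Either just the highest bits of its two sides change, or the left-hand side of some variant is a small constant.

**Lemma 5 (Types of Comparisons).** Let $e$, $f$, and $f-e$ be tame series such that $[e(t)]_w\le[f(t)]_w$ for all $t\in\mathbb Z_2$. After replacing $e\le f$ by a suitable variant, one of the following holds:

- **(I)** $\operatorname{var}(e)\geq w-3D^3$ and $\operatorname{var}(f)\ge w-3D^3$.
- **(II)** $\operatorname{var}(f)<w$, and $[e(t)]_w$ is a constant $\kappa<2^{\operatorname{var}(f)+2D^2}$.

*Proof.* Both sides of all variants are tame. We have $2^{2D}>6D^2$. So by Lemma 4, for any three tame series, every disc of depth $k$ contains a disc of depth $k+2D$ that is critical for none of them.

Let $u_1,u_2,u_3$ be the left-hand sides of the variants, and choose such a disc $B$ of depth $2D$ for them. By (2), their means on $B$ sum to $2^w-1$. If we had $\operatorname{var}((u_i)_B)\le w-2$ for all $i$, then each mean would be at least $\frac38\cdot2^w$ by (5), which is impossible. Hence, $\operatorname{var}((u_i)_B)\ge w-1$ for some $i$. We pass to the corresponding variant, and Lemma 2(1) yields

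$$\operatorname{var}(e)\ge w-1-2D(D-1)\ge w-2D^2.\tag{6}$$

If $\operatorname{var}(f)\ge w-3D^3$, then (I) holds. So assume $\operatorname{var}(f)<w-3D^3$.

Every disc $B$ of depth $k$ contains a disc of depth $k+2D$ that is not critical for $f$. By Lemma 2(1) and 2(3), $f$ maps it onto a disc of depth at most $\operatorname{var}(f)+(k+2D)D$. Thus, there is some $t\in B$ with

$$[e(t)]_w\le[f(t)]_w<2^{\operatorname{var}(f)+(k+2D)D}.\tag{7}$$

For $k=2D^2$, the exponent in (7) is less than $w-D^3+2D^2\le w-2D^2$. By (6) and Lemma 2(1), $[e(t)]_w$ is constant on each disc of this depth. Therefore, $[e(t)]_w<2^{w-2D^2}$ for *all* $t$. As $e(t)$ is constant modulo $2^{w-2D^2}$ by (6), $[e(t)]_w$ is a constant $\kappa$. Finally, (7) with $k=0$ gives the bound on $\kappa$. ∎

### 6.2 Improving Witnesses via Reflection

Comparisons of type (I) already have a small window. For type (II), the series $f$ has to avoid certain values, but it may approach them very closely in the 2-adic metric, as in Example 2. The next lemma removes such near misses. It exploits that the valuation of a series without zeros jumps by at least two at most depths, whereas $2F(t')$ can only cancel $F(t)$ if the valuations of $F(t)$ and $F(t')$ differ by exactly one.

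**Lemma 6 (Reflection).** Let $B$ be a disc of depth $k$ and let $F$ be a series without zeros in $B$. Assume that $\operatorname{wd}(F_{B'})=\operatorname{wd}(F_B)$ for a half $B'$ of $B$. Then all $t\in B$ satisfy

$$\nu\bigl(2F(t+2^k)-F(t)\bigr)\le\min\{\nu(F(t)),\ \operatorname{cont}(F_B)+1\}.$$

*Proof.* Let $c:=\operatorname{cont}(F_B)$ and $n:=\operatorname{wd}(F_B)$. If $n=0$, then $F$ has valuation $c$ everywhere on $B$, and the left-hand side is $c$.

Otherwise, $n\ge2$ by Lemma 2(4). The reduction of $F_B$ has degree $n$, and by Lemma 2(2), $B'$ corresponds to a root of multiplicity $n$. So the other half $B''$ does not correspond to a root, i.e., $F$ has valuation exactly $c$ on $B''$. The content of $F_{B'}$ is the valuation of its $n$-th coefficient, which is at least $c+n$. So $F$ has valuation at least $c+2$ on $B'$.

The points $t$ and $t+2^k$ lie in different halves. Hence, the left-hand side is $c$ if $t\in B''$, and it is $c+1$ if $t\in B'$. ∎

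It remains to find one depth $k$ that works for all comparisons at once.

**Theorem 3 (Completeness).** Consider a normalized loop with $d$ variables and $m$ comparisons, and let $K:=96\,m\,d^5$. If the loop has a witness at width $w$, then it has a $K$-certified state at width $w$ with the same values of the parameters.

*Proof.* Note that $K=3mD^5$. Let $\vec x$ be a witness. By Lemma 3, $\vec y:=E\vec x$ is a witness whose closed forms are tame. As $[u(t)]_w$ depends only on $[t]_w$, all comparisons hold for all $t\in\mathbb Z_2$. We replace each comparison by the variant from Lemma 5 and fix its type.

*Forbidden values.* For a comparison of type (II), define

$$v:=\operatorname{var}(f),\qquad r:=[f(0)]_v,\qquad U:=(f-r)/2^v.$$

Then $U$ is a tame series with $\operatorname{var}(U)=0$. Call $j\in\mathbb N$ *forbidden* if $r+2^vj<\kappa$. Forbidden values are smaller than $2^{2D^2}$. Since $[f(t)]_w\ge\kappa$, we have

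$$\nu(U(t)-j)<w-v\quad\text{for all $t\in\mathbb Z_2$ and all forbidden $j$.}\tag{8}$$

In particular, $U-j$ has no zeros.

*Choice of the depth.* Let

$$\Phi(k):=\sum\operatorname{wd}\bigl((U-j)_B\bigr)^2,$$

where the sum ranges over all comparisons of type (II), their forbidden values $j$, and all discs $B$ of depth $k$. By Lemma 2(2), $\Phi(k+1)\le\Phi(k)$. If equality holds, then for every summand, one half of $B$ inherits the entire Weierstrass degree.

Let $B$ have depth $3D^3$ and assume $\operatorname{wd}((U-j)_B)\ge1$. By Lemma 2(4) and 2(1), $B$ is critical for $U$, this Weierstrass degree is less than $D$, and $U(t)\equiv j\pmod{2^{3D^3}}$ on $B$. So $j$ is determined by $B$ and the comparison. Lemma 4 now gives $\Phi(3D^3)\le m\cdot2D^2\cdot D^2$. Hence, there is a $k$ with

$$3D^3\le k\le3D^3+2mD^4<3mD^4\quad\text{and}\quad\Phi(k+1)=\Phi(k).$$

*The new state.* Let

$$\vec z:=2A^{2^k}\vec y-\vec y.$$

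Its last coordinate is $1$, and its parameters agree with those of $\vec x$. If a linear form has the closed form $u$ on the run from $\vec y$, then its values on the run from $\vec z$ are

$$\tilde u(t)=2u(t+2^k)-u(t).$$

We show that each comparison has a window of size at most $K$ at $\vec z$.

*Type (I).* As $k\ge3D^3$, Lemma 2(1) gives $\tilde e(t)\equiv e(t)$ and $\tilde f(t)\equiv f(t)$ modulo $2^w$. So $(\max\{0,w-3D^3\},w)$ is a window.

*Type (II).* We have $[\tilde e(t)]_w=\kappa$ and $\tilde f=r+2^v\tilde U$. Let $j$ be forbidden. By the choice of $k$, Lemma 6 applies to $F=U-j$ on every disc $B$ of depth $k$. Moreover, $\operatorname{cont}(F_B)\le\operatorname{var}(U_B)\le kD$ and $kD+1<K$. Together with (8), we obtain

$$\nu(\tilde U(t)-j)<n:=\min\{w-v,K\}\quad\text{for all }t.$$

Thus, $[\tilde U(t)]_n$ is never forbidden. For $p:=v+n$, this means

$$[\tilde f(t)]_p=r+2^v[\tilde U(t)]_n\ge\kappa\quad\text{for all }t.$$

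In particular, $\kappa<2^p$. Hence, $(v,p)$ is a window of size $n\le K$. ∎

**Example 3.** For the witness $(2\cdot4^i,1)$ from Example 2, already $k=0$ works. The reflected state is $(2\cdot4^i+2,\,5)$, and

$$\tilde x(t)=t^2+4t+2+2\cdot4^i\equiv t^2+2\pmod4.$$

So $1\le x$ now has the window $(0,2)$, independently of $i$ and $w$.

## 7 Deciding Termination for All Widths

**Theorem 4 (Deciding Termination).** For loops of the form $\mathcal T_{loop}$, the following holds.

1. One can compute a finite automaton that accepts $(2^w,\vec a)$ iff there is a witness at width $w$ whose parameters have the values $\vec a$.
2. The set of widths at which the loop terminates is ultimately periodic, and a finite description of it can be computed. In particular, termination at every width and termination at all sufficiently large widths are decidable.
3. Termination at every width is coNP-complete for triangular loops, in coNP for any fixed number of variables, and in coNEXPTIME in general. The same upper bounds hold for termination at a single width that is given in binary.

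*Proof.* 1. Normalize the loop by Lemma 1 and choose $K$ as in Theorem 3. By Theorems 1 and 3, the desired set is defined by $\psi_K(Q,\vec x)$ after existentially quantifying all variables except $Q$ and the original parameters. Now apply (B1).

2\. After quantifying the parameters as well, we obtain an automaton that accepts the binary word $10^w$ iff the loop does not terminate at width $w$. This yields a finite automaton over a unary alphabet, whose language is effectively ultimately periodic.

3\. The size of the normalized loop and the number $K$ are polynomial in the size and the index $P$ of the original loop. To prove non-termination at some width, guess a variant and a pattern for each comparison.

Validity of a pattern is trivial for $n=0$. For $n\ge1$, it states that a given state is a witness at width $n$, for a loop whose update consists of two companion matrices of $\chi$. Here, $\chi$ belongs to the normalized loop, so it splits modulo $2$. By Lemma 1 and Theorem 2, validity can therefore be checked in polynomial time.

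What remains of $\psi_K$ after these guesses is an existential formula of polynomial size, to which (B2) applies. For a given width, we add the constraint $Q=2^w$. The upper bounds now follow from the bounds on $P$ in Lemma 1.

For hardness, take an instance of positive 1-in-3-SAT. Use the identity as update, and use the comparisons $2\ne0$, $x\le1$ for each variable $x$, and $x+y+z=1$ for each clause $\{x,y,z\}$. The guard is unsatisfiable at width $1$. At any other width, it is satisfiable iff the instance is. ∎

Consequently, every loop has a computable cut-off $w_0$ such that termination at all widths up to $w_0$ implies termination at every width. By item 1, decidability also extends to arbitrary preconditions on the parameters that are expressible in Büchi arithmetic.

**Example 4.** In item 2, "ultimately periodic" cannot be replaced by "finite or cofinite". Consider the guard $3x+1=0\land0\le_sx$ with the identity as update. The equation forces $x=(2^w-1)/3$ for even $w$ and $x=(2^{w+1}-1)/3$ for odd $w$. So the loop terminates precisely at the odd widths.

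## 8 Limits of the Approach

### 8.1 Disjunctive Guards

Over $\mathbb Z$, termination of triangular linear loops is decidable even if the guard is an arbitrary Boolean combination of linear inequations [6]. Machine integers behave differently.

**Theorem 5 (Undecidability with Disjunctions).** Termination at every width is undecidable for triangular loops whose guard is a conjunction of clauses with at most two comparisons each.

*Proof.* Solvability over $\mathbb N$ is undecidable for systems of equations of the forms $a=1$, $a+b=c$, and $a\cdot b=c$ [17]. Each unknown becomes a parameter. We add a counter $i\leftarrow i+1$ and, for each unknown $a$, a variable $p_a\leftarrow p_a+a$. The equation $a=1$ is copied to the guard, and $a+b=c$ becomes $a+b=c\land a\le c$, which excludes overflow. The equation $a\cdot b=c$ becomes

$$(i\ne0\lor p_a=0)\ \land\ (b\le i\lor p_a\le p_a+a)\ \land\ (i\ne b\lor p_a=c).$$

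In an infinite run, the counter eventually becomes $0$, and then $p_a=0$. The next $b$ additions to $p_a$ do not overflow, and they result in $c$. So the parameters solve the system over $\mathbb N$. Conversely, a solution with values below $2^w$ yields a witness in which $i$ and all $p_a$ are $0$. ∎

### 8.2 Preconditions

The proof of Theorem 3 changes the initial values of the variables that are not parameters. This freedom is essential.

**Theorem 6 (Undecidability with Preconditions).** It is undecidable whether a loop $\mathcal T_{loop}$ terminates at every width from all states that satisfy a given conjunction of equations between variables. This holds even if every update is $x\leftarrow x$ or $x\leftarrow2x$.

*Proof.* Write $x\mid_2y$ if $y=2^jx$ for some $j\in\mathbb N$. Pheidas [18] proved that the positive existential theory of $(\mathbb N,0,1,+,\mid_2)$ is undecidable.

For each parameter $a$, we add a variable $\hat a\leftarrow2\hat a$ and the precondition $\hat a=a$. Then non-termination states that the comparisons of the guard hold for all $t$, and they may refer to the values $a$ and $2^ta$.

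As in Theorem 5, we can express addition without overflow, and hence linear equations over $\mathbb N$. The comparison $2^ta\le2^t(a+b)$ holds for all $t$ iff adding $a$ and $b$ produces no carries, i.e., iff they have no common 1-bit. We denote this by $a\perp b$.

The constraints $4H=0$, $2H\ne0$, and $H\le2H$ in machine arithmetic force $H=2^{w-2}$. All further equations are meant over $\mathbb N$. We require

$$q=3\pi+1,\qquad q\perp3\pi,\qquad1\le\pi,\qquad q\le H.$$

Then $q=4^n$ and $\pi=\sum_{i<n}4^i$ for some $n\ge1$. Let $\sigma$ denote the number $H/q$.

Assume that all 1-bits of $a$ are 1-bits of $\pi$. Then $3q+a$ has exactly one pair of adjacent 1-bits. So $[2^t(3q+a)]_w$ is maximal when this pair occupies the two highest positions, and the maximum is $3H+\sigma a$. Thus, the constraint

$$S(a,b):\qquad2^t(3q+a)\le3H+b\quad\text{for all }t$$

implies $b\ge\sigma a$, and it holds for $b=\sigma a$. With fresh parameters $a',b',s$, let $M(a,b)$ be the conjunction of

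$$a+a'=\pi,\quad a\perp a',\quad S(a,b),\quad S(a',b'),\quad S(1,s),\quad3b+3b'+s=H.$$

It implies $H=3b+3b'+s\ge\sigma(3\pi+1)=H$, and hence $b=\sigma a$. Conversely, $M(a,\sigma a)$ is satisfiable whenever all 1-bits of $a$ are 1-bits of $\pi$.

Finally, let $R(x,y)$ be the conjunction of $x=a_0+2a_1$, $y=b_0+2b_1$, $M(a_0,b_0)$, and $M(a_1,b_1)$, where both copies of $M$ share one fresh pair $q,\pi$. At every width, $R(x,y)$ implies $y=\sigma x$ and thus $x\mid_2y$. If $y=4^jx$, then $R(x,y)$ is satisfiable at all sufficiently large even widths, with $q=H/4^j$.

Given a positive existential sentence, replace each $x\mid_2y$ by $R(x,y)\lor R(2x,y)$ and convert the result to disjunctive normal form. Each disjunct yields a loop with a precondition. The sentence is true iff, at some width, one of these loops has a witness that satisfies its precondition. ∎

### 8.3 Acceleration

An *exact acceleration* [1] at width $w$ is a formula which expresses that a loop leads from $\vec x$ to $\vec x'$ in $n$ iterations. In view of Theorem 2, one might expect that small such formulas exist. But asking for $n$ iterations is harder than asking for infinitely many, since means over a whole period no longer help. Consider

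$$\textbf{while }z<x\textbf{ do }(x,y)\leftarrow(x+y,\;y+s),\tag{$\mathcal T_{quad}$}$$

where $s$ and $z$ are parameters.

**Theorem 7 (Hardness of Acceleration).** Given $w$ in unary, a state, and $n<2^w$, it is coNP-complete to decide whether $\mathcal T_{quad}$ performs at least $n$ iterations. So unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, this loop has no exact accelerations by existentially quantified Boolean circuits of size polynomial in $w$.

*Proof.* For membership, guess an iteration where the guard fails and compute its state by repeated squaring.

For hardness, we use that it is NP-complete to decide, given $a,b,c\in\mathbb N$ with $b\geq1$, whether $t^2\equiv a\pmod b$ for some $0\le t\le c$ [19]. Let $a':=(-a)\bmod b$ and $z:=c^2+b$. Choose the least $w$ with $2^w>bz$, and let $g:=\lceil2^w/b\rceil=2^w/b+\varepsilon$ with $0\le\varepsilon<1$. For $0\le j\le z$, we have

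$$[gj]_w=(j\bmod b)\cdot2^w/b+\varepsilon j,$$

which is at most $z$ iff $b$ divides $j$. Starting from $x=ga'$, $y=g$, and $s=2g$, the value of $x$ after $t$ iterations is $[g(t^2+a')]_w$. Hence, the loop performs at least $c+1$ iterations iff the congruence has no solution in $[0,c]$. ∎

## 9 Related Work

### 9.1 Related Work on Linear Loops

Termination of linear loops with conjunctive guards was shown to be decidable over $\mathbb R$ by Tiwari [2], over $\mathbb Q$ by Braverman [3], and over $\mathbb Z$ by Hosseini, Ouaknine, and Worrell [4]. Frohn and Giesl [5] treat the triangular integer case, and they also use chaining to normalize the update. The recent survey [7] explicitly leaves machine integers aside.

The procedures in [3, 4] exploit that the non-terminating states form a convex set. This allows them to replace an arbitrary witness by one that is easier to recognize. We follow the same strategy, but convexity is unavailable with wrap-around, and the reflection takes its place. To our knowledge, Lemma 6 and its use in Theorem 3 are new. Processing the guard conjunct by conjunct, and requiring only a part of the state to stay fixed, are ideas from [1].

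### 9.2 Related Work on Machine Integers

Termination of bitvector programs has been analyzed via ranking functions [8, 10], second-order satisfiability [9], and symbolic execution [11]. These approaches cover far more general programs than ours, but for fixed widths. Niemetz et al. [12] prove bitvector formulas for all widths through an incomplete translation to integer arithmetic. Kroening, Lewis, and Weissenbacher [20] under-approximate loops on machine integers in order to accelerate them. Theorem 7 shows that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, such accelerations cannot always be both exact and small.

### 9.3 Related Work on 2-Adic Methods

The interpolation in Lemma 3 and the facts in Lemma 2 are classical [16]. Recursive splitting of discs is the usual way to find roots modulo prime powers [21]. Knuth [22, Section 3.3.3] computes how often a linear congruential generator decreases by summing residues over a full period. The averaging in Theorem 2 and Lemma 5 extends this idea.

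Bacik, Ouaknine, Purser, and Worrell [23] compute the $p$-adic zeros of a given linear recurrence sequence, where termination of their algorithm relies on the $p$-adic Schanuel conjecture. We need no such hypothesis, because we may change the initial state instead of deciding whether a given series has a zero.

## 10 Conclusion and Future Work

We presented a non-termination technique for linear loops with conjunctive guards over machine integers and proved that it is complete, with a window size that is independent of the word size. As a result, the widths at which such a loop terminates can be computed all at once. Decidability is lost if one adds disjunctions or equational preconditions.

Several questions remain open. We do not know the exact complexity for arbitrary matrices, where the index may be exponential. We have not considered loops that mix variables of different widths. Finally, the technique has not been implemented. As Theorem 1 is sound for every $K$, a tool could start with small windows and enlarge them on demand.

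## References

1. F. Frohn, C. Fuhs. A calculus for modular loop acceleration and non-termination proofs. *Int. J. Softw. Tools Technol. Transf.* 24, 2022. arXiv:2111.13952.
2. A. Tiwari. Termination of linear programs. *CAV*, 2004.
3. M. Braverman. Termination of integer linear programs. *CAV*, 2006.
4. M. Hosseini, J. Ouaknine, J. Worrell. Termination of linear loops over the integers. *ICALP*, 2019.
5. F. Frohn, J. Giesl. Termination of triangular integer loops is decidable. *CAV*, 2019. arXiv:1905.08664.
6. F. Frohn, M. Hark, J. Giesl. On the decidability of termination for polynomial loops. arXiv:1910.11588.
7. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. *Found. Trends Program. Lang.* 10, 2026. arXiv:2509.06752.
8. B. Cook, D. Kroening, P. Rümmer, C. M. Wintersteiger. Ranking function synthesis for bit-vector relations. *Formal Methods Syst. Des.* 43, 2013.
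9. C. David, D. Kroening, M. Lewis. Unrestricted termination and non-termination arguments for bit-vector programs. *ESOP*, 2015. arXiv:1410.5089.
10. H.-Y. Chen, C. David, D. Kroening, P. Schrammel, B. Wachter. Synthesising interprocedural bit-precise termination proofs. *ASE*, 2015. arXiv:1505.04581.
11. J. Hensel, J. Giesl, F. Frohn, T. Ströder. Termination and complexity analysis for programs with bitvector arithmetic by symbolic execution. *J. Log. Algebraic Methods Program.* 97, 2018.
12. A. Niemetz, M. Preiner, A. Reynolds, Y. Zohar, C. Barrett, C. Tinelli. Towards bit-width-independent proofs in SMT solvers. *CADE*, 2019.
13. V. Bruyère, G. Hansel, C. Michaux, R. Villemaire. Logic and $p$-recognizable sets of integers. *Bull. Belg. Math. Soc.* 1, 1994.
14. F. Guépin, C. Haase, J. Worrell. On the existential theories of Büchi arithmetic and linear $p$-adic fields. *LICS*, 2019.
15. D. Chistikov, A. Mansutti, M. R. Starchak. Integer linear-exponential programming in NP by quantifier elimination. *ICALP*, 2024.
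16. J. W. S. Cassels. *Local Fields*. Cambridge University Press, 1986.
17. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
18. T. Pheidas. An undecidability result for power series rings of positive characteristic. *Proc. Amer. Math. Soc.* 99, 1987.
19. K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. Syst. Sci.* 16, 1978.
20. D. Kroening, M. Lewis, G. Weissenbacher. Under-approximating loops in C programs for fast counterexample detection. *Formal Methods Syst. Des.* 47, 2015.
21. J. Berthomieu, G. Lecerf, G. Quintin. Polynomial root finding over local rings and application to error correcting codes. *Appl. Algebra Eng. Commun. Comput.* 24, 2013.
22. D. E. Knuth. *The Art of Computer Programming, Vol. 2*, 3rd edition. Addison-Wesley, 1997.
23. P. Bacik, J. Ouaknine, D. Purser, J. Worrell. On the $p$-adic Skolem problem. Preprint, 2025.
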